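# A short proof of the error bound for streaming estimates of tail dependence coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** Gregory and Jana approximate the empirical tail dependence coefficients of a bivariate data stream by a copula summary built from relative-error quantile summaries. Their main theorem bounds the error by $\epsilon(8+9\epsilon)$, whatever the length of the stream. This article gives a short, self-contained proof. It rests on the fact that the numbers of points a summary can place on either side of a threshold add when summaries are merged. The proof lowers the constant to $\epsilon(6+4\epsilon)$ and also applies off the diagonal of the copula. One value in the printed insertion rule must be replaced by the standard Greenwald–Khanna value; an example shows that the theorem is false otherwise.

**Keywords:** copulas, tail dependence, quantile summaries, data streams

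## 1 Introduction

When data arrive indefinitely, statistics must be computed from a small summary that is updated along the way. Greenwald and Khanna [3, 4] developed such summaries for quantiles, and Cormode et al. [2] made their error shrink in the tails. Suri et al. [8] nested quantile summaries to count points in rectangles, and Gregory [5] used a similar structure for empirical copulas. Gregory and Jana [6] combined these ideas to estimate tail dependence. Their Theorem 1 bounds the copula error at $(i/n,i/n)$ by $\epsilon(8+9\epsilon)\min(i,n-i)/n$, and hence the error of each tail dependence function by $\epsilon(8+9\epsilon)$.

The proof in [6], the only one we know of, treats merging in four cases and has separate analyses of insertion, quantile queries and inverse queries. It then splits the error into three terms. One term needs upper and lower estimates for a conditional distribution function, using the extremal case of perfect negative dependence. The other two are referred to [5].

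The proof below makes three simplifications. Merging and insertion are handled together by adding inequalities. Both kinds of query are read off from one inequality. The estimates for the conditional distribution function are replaced by the remark that a subset of the stream has no more points on either side of a threshold than the whole stream.

Several ingredients are known. Chen and Guestrin [1, Appendix] treat rank bounds as functions on the real line that add under merging, in the setting of uniform error. Zhang and Wang [9] merge summaries with one-sided relative error. The quantile query argument adapts [2, 3], and inverse queries were analysed by Lall [7]. No result from these papers, or from [5, 6], is assumed.

The theorem concerns summaries whose recorded rank bounds are correct, and we prove it for all such summaries. The insertion rule printed in [6] does not keep these bounds correct, and the conclusion can then fail. We therefore use the rule of [3] and prove that it does.

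Sections 2 and 3 describe the quantities to be estimated and the algorithm. Section 4 contains the whole proof. Appendix A gives the counterexample to the printed insertion rule.

## 2 Empirical copulas and tail dependence

Consider a stream of points $(x_1,y_1),\dots,(x_n,y_n)$. As in [5, Sec. 2.1], and implicitly in [6], the values in each coordinate are distinct. Any ties may be broken by arrival time. Let $I_i$ be the set of the $i$ points with smallest first coordinate, and $J_j$ the set of the $j$ points with smallest second coordinate. The empirical copula is

$$\hat C(i/n,j/n)=\frac{|I_i\cap J_j|}{n},\qquad 1\le i,j\le n, \tag{1}$$

and the lower and upper tail dependence functions are

$$\hat\lambda_L(i/n)=\frac{\hat C(i/n,i/n)}{i/n},\qquad \hat\lambda_U(i/n)=\frac{1-2i/n+\hat C(i/n,i/n)}{1-i/n}. \tag{2}$$

### 2.1 Quantile summaries for streaming data

Fix $\epsilon>0$ and write $\mu_N(k)=\min(k,N-k)$. For a set $P$ of $N$ real numbers, let $R(t)=|\{p\in P:p\le t\}|$.

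A *quantile summary* of $P$ stores values $v_1<\dots<v_L$ from $P$, each with integer rank bounds

$$1\le r_{\min}(v)\le R(v)\le r_{\max}(v)\le N.$$

The minimum and maximum of $P$ are stored with their exact ranks. The summary is encoded by tuples $(v_l,g^l,\Delta^l)$, where $r_{\min}(v_l)=g^1+\dots+g^l$ and $r_{\max}(v_l)=r_{\min}(v_l)+\Delta^l$. It is *$\epsilon u$-approximate* if all consecutive stored values $v<v'$ satisfy

$$r_{\max}(v')-r_{\min}(v)\le\max\Big\{1,\ 2\epsilon\min\big(r_{\min}(v),\,N-r_{\max}(v')\big)\Big\}. \tag{3}$$

This is condition (16) of [6], weakened by taking the maximum with 1. Without that allowance the first pair could not satisfy it when $\epsilon<1/2$.

Let $Q_1,Q_2$ summarise disjoint sets of sizes $N_1,N_2$. Their *merge* $M=M(Q_1,Q_2)$, as defined in [4] and [6, Sec. 4.1], stores the values of both. If $z$ is stored in $Q_1$, and $w<z<w'$ are its neighbours among the values stored in $Q_2$, then

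$$r_{\min,M}(z)=r_{\min,1}(z)+r_{\min,2}(w),\qquad r_{\max,M}(z)=r_{\max,1}(z)+r_{\max,2}(w')-1. \tag{4}$$

Values stored in $Q_2$ are treated symmetrically. Throughout, in a summary of $N$ numbers, a missing left neighbour has $r_{\min}=0$ and a missing right neighbour has $r_{\max}=N+1$. Several summaries are merged two at a time.

A *quantile query* for a rank $i\in\{1,\dots,N\}$ returns any stored value $v$ with

$$|R(v)-i|\le\epsilon\mu_N(i). \tag{5}$$

Lemma 2 shows how to find one. An *inverse query* at $t$ estimates $R(t)$ by $\frac12\big(r_{\min}(v)+r_{\max}(v)\big)$, where $v$ is the last stored value with $v\le t$. If there is no such value, it returns the exact answer 0.

## 3 Estimating tail dependence from a data stream

### 3.1 The copula summary

An *$\epsilon u$-approximate copula summary* is a list $S_{(1)},S_{(2)}^1,\dots,S_{(2)}^L$ with the following properties.

- **(P1)** $S_{(1)}=\{(v_l,g^l,\Delta^l)\}_{l=1}^L$ is an $\epsilon u$-approximate summary of the first coordinates.
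- **(P2)** The points are partitioned into buckets $B_1,\dots,B_L$, where $B_l$ has $g^l$ points, all with first coordinate at most $v_l$.
- **(P3)** $S_{(2)}^l$ is an $\epsilon u$-approximate summary of the second coordinates in $B_l$.

The bucket $B_l$ consists of the points that have entered $S_{(2)}^l$. It is not stored.

### 3.2 Inserting a point

A new point $(x,y)$ receives its own bucket, with subsummary $\{(y,1,0)\}$. The tuple $(x,1,\Delta^*)$ is added to $S_{(1)}$, where, as in [3],

$$\Delta^*=\begin{cases}g^{l+1}+\Delta^{l+1}-1,& v_l<x<v_{l+1},\\ 0,& x\text{ is a new minimum or maximum.}\end{cases} \tag{6}$$

This is exactly the merge of $S_{(1)}$ with $\{(x,1,0)\}$. Indeed, (4) gives $x$ the bounds $r_{\min}(v_l)+1$ and $r_{\max}(v_{l+1})$, adds 1 to both bounds of each larger value, and leaves the rest unchanged.

### 3.3 Combining tuples

In a summary of $N$ numbers, all stored values strictly between two stored values $v<v'$ may be deleted if

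$$r_{\max}(v')-r_{\min}(v)\le2\epsilon\min\big(r_{\min}(v),\,N-r_{\max}(v')\big). \tag{7}$$

The remaining rank bounds do not change. This is the test (17) of [6], and it is applied both to $S_{(1)}$ and to the subsummaries. When values are deleted from $S_{(1)}$, their buckets join the bucket of $v'$ and the corresponding subsummaries are merged. Combinations may be made at any time and in any order.

### 3.4 Querying the summary

To estimate $\hat C(i/n,j/n)$:

1. Query $S_{(1)}$ for rank $i$, obtaining $v_E$.
2. Query $M(S_{(2)}^1,\dots,S_{(2)}^L)$ for rank $j$, obtaining $\hat y$.
3. Inversely query $M(S_{(2)}^1,\dots,S_{(2)}^E)$ at $\hat y$, obtaining $K$.

Set $\tilde C(i/n,j/n)=K/n$. This is the estimator (19) of [6], written as a count. Replacing $\hat C$ by $\tilde C$ in (2) defines $\tilde\lambda_L$ and $\tilde\lambda_U$.

## 4 Theoretical analysis of the estimator

We first treat merging and querying of quantile summaries, and then bound the error of $\tilde C$.

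### 4.1 Merging quantile summaries

**Lemma 1.** *The merge of two $\epsilon u$-approximate summaries of disjoint sets is an $\epsilon u$-approximate summary of their union.*

*Proof.* Given a summary and a real $t$, let $v\le t<v'$ be the stored neighbours of $t$, and put

$$a(t)=r_{\min}(v),\qquad b(t)=N+1-r_{\max}(v'),\qquad d(t)=N-a(t)-b(t).$$

The rank bounds are correct exactly when $a\le R$ and $b\le N-R$ everywhere. Thus the summary guarantees $a(t)$ numbers at or below $t$ and $b(t)$ above it, and leaves $d(t)\ge0$ undecided. Condition (3) says that at every $t$,

$$d=0\qquad\text{or}\qquad d+1\le2\epsilon\min(a,\,b-1). \tag{8}$$

In either case $d\le2\epsilon\min(a,b)$.

Formula (4) states that $a_M=a_1+a_2$ at each value stored in $M$, and that $b_M=b_1+b_2$ just to its left. All these functions are right-continuous step functions that jump only at stored values, with $a=0$ on the far left and $b=0$ on the far right. Hence, at every $t$,

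$$a_M=a_1+a_2,\qquad b_M=b_1+b_2,\qquad d_M=d_1+d_2.$$

Since $R$ and $N$ also add, the rank bounds of $M$ are correct. By (4) they lie in $[1,N_1+N_2]$ and are exact at the two extremes. Finally, if $d_M(t)>0$, then by symmetry we may suppose $d_1(t)>0$, and so

$$d_M+1=(d_1+1)+d_2\le2\epsilon\min(a_1,b_1-1)+2\epsilon\min(a_2,b_2)\le2\epsilon\min(a_M,b_M-1).$$

This is (8) for $M$. ∎

It follows that **the updates of Secs. 3.2 and 3.3 maintain (P1)–(P3)**. Every quantile summary involved is built from single tuples $(z,1,0)$ by merging and combining. Lemma 1 covers merging, and a combination creates just one new consecutive pair, which satisfies (3) by (7). This gives (P1) and (P3). Property (P2) holds for a new bucket. It persists because a combination moves points to the bucket of a larger value and adds the corresponding $g$'s.

### 4.2 Querying quantile summaries

**Lemma 2.** *In an $\epsilon u$-approximate summary of $N$ numbers, the following hold.*

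*(a) For $1\le i\le N$, the first stored value with $r_{\min}\ge i-\epsilon\mu_N(i)$ has $r_{\max}\le i+\epsilon\mu_N(i)$, and so satisfies (5).*

*(b) If $v$ is the last stored value with $v\le t$, and $c=R(t)$, then*

$$c-2\epsilon\mu_N(c)\le r_{\min}(v)\le r_{\max}(v)\le c+2\epsilon\mu_N(c).$$

*In particular, the inverse query at $t$ has error at most $2\epsilon\mu_N(c)$.*

*Proof.* For consecutive stored values $w<w'$ and an integer $k$,

$$r_{\min}(w)<k<r_{\max}(w')\quad\Longrightarrow\quad r_{\max}(w')-r_{\min}(w)\le2\epsilon\mu_N(k). \tag{9}$$

This follows from (3), because the difference is at least 2.

(a) The value exists, since $r_{\min}(v_L)=N$. Suppose that its $r_{\max}$ exceeds $i+\epsilon\mu_N(i)$. Then it is not $v_1$, and its predecessor has $r_{\min}<i-\epsilon\mu_N(i)$. This contradicts (9) with $k=i$.

(b) If $r_{\min}(v)<c$, then $v\ne v_L$, and the successor of $v$ exceeds $t$ and so has $r_{\max}>c$. If $r_{\max}(v)>c$, then $v\ne v_1$, and the predecessor of $v$ has $r_{\min}<R(v)\le c$. In each case apply (9) with $k=c$. ∎

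### 4.3 Bounding the error of the tail dependence estimates

Write $\mu=\mu_n$.

**Theorem 1.** *For every $\epsilon u$-approximate copula summary of $n$ points, and all $1\le i,j\le n$,*

$$\big|\tilde C(i/n,j/n)-\hat C(i/n,j/n)\big|\le\frac{\epsilon(3+2\epsilon)\big(\mu(i)+\mu(j)\big)}{n}. \tag{10}$$

*In particular,*

$$\big|\tilde C(i/n,i/n)-\hat C(i/n,i/n)\big|\le\frac{\epsilon(6+4\epsilon)\min(i,n-i)}{n}, \tag{11}$$

*and, with $i<n$ in the second inequality,*

$$\big|\tilde\lambda_L(i/n)-\hat\lambda_L(i/n)\big|\le\epsilon(6+4\epsilon),\qquad\big|\tilde\lambda_U(i/n)-\hat\lambda_U(i/n)\big|\le\epsilon(6+4\epsilon). \tag{12}$$

Since $6+4\epsilon<8+9\epsilon$, this contains all three bounds of [6, Theorem 1].

*Proof.* Let $r$ and $s$ be the true ranks of $v_E$ and $\hat y$ in their coordinates, and let $\hat I=B_1\cup\dots\cup B_E$. By (P2), $\hat I$ is a subset of $I_r$ with $r_{\min}(v_E)$ points. Lemma 2(b), applied to $S_{(1)}$ at $t=v_E$, gives

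$$|I_r\setminus\hat I|\le2\epsilon\mu(r).$$

By Lemma 1, $M(S_{(2)}^1,\dots,S_{(2)}^E)$ is an $\epsilon u$-approximate summary of the second coordinates in $\hat I$. Lemma 2(b), applied to it at $t=\hat y$, gives

$$\big|K-|\hat I\cap J_s|\big|\le2\epsilon\min\big(|\hat I\cap J_s|,\,|\hat I\setminus J_s|\big)\le2\epsilon\min(s,n-s)=2\epsilon\mu(s).$$

Adding or removing one point of a set changes the size of an intersection by at most one. Replacing $\hat I$ by $I_r$, then $I_r$ by $I_i$, and then $J_s$ by $J_j$, we obtain

$$\big|K-|I_i\cap J_j|\big|\le2\epsilon\big(\mu(r)+\mu(s)\big)+|r-i|+|s-j|.$$

By (5), $|r-i|\le\epsilon\mu(i)$, and so $\mu(r)\le(1+\epsilon)\mu(i)$. The same holds for $s$ and $j$. Substituting and dividing by $n$ proves (10). Taking $j=i$ gives (11), and dividing (11) by $i/n$ or by $1-i/n$ gives (12). ∎

## 5 Conclusion

The error bound of Gregory and Jana follows from the additivity of rank bounds, the gap inequality (9), and a count of the points near two thresholds. The argument treats both tails at once and allows any schedule of combinations. It uses only the inclusion $\hat I\subseteq I_r$, whereas [5, 6] take $\hat I$ and $I_i$ to be nested. The size of the summary is a separate question and has not been considered here.

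## Appendix A: Why the insertion rule must be corrected

This appendix is not used in the proof of Theorem 1. In place of (6), Sec. 3.2 of [6] sets $\Delta^*=1$ at either end and

$$\Delta^*=\min\big(g^l+\Delta^l-1,\ g^{l+1}+\Delta^{l+1}-1\big)$$

in the interior. With this choice $r_{\max}$ need not bound the true rank, and the bound $\epsilon(8+9\epsilon)$ can fail.

Take $\epsilon=1/10$, $T=10^4$, and $y_k=x_k$ for all $k$, so that $\hat\lambda_L\equiv1$. First insert $-15,\dots,-1$ and $2T+1,\dots,2T+16$ in increasing order. Then, in each round $t=1,\dots,T$, insert $2T+1-t$, insert $t$, and run the combining sweep of [6, Sec. 3.3].

Every tuple of $S_{(1)}$ after the first has $\Delta=1$. A deletion therefore makes the left side of (7) at least 3, which requires $r_{\min}(v)\ge15$. So the first fifteen tuples never change.

By induction, both values in round $t$ are inserted immediately after $-1$. The sweep then deletes $t$, because for $v=-1$ and $v'=2T+1-t$ the test (7) reads $3\le\frac15\min(15,n-18)$, and $n\ge33$. Combinations join only adjacent buckets. The final buckets are therefore consecutive blocks of the list

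$$-15,\dots,-1,\quad T,\ T+1,\quad T-1,\ T+2,\quad\dots,\quad1,\ 2T,\quad2T+1,\dots,2T+16.$$

Now take $i=j=1000$. The query in [6, Appendix A] selects a tuple with recorded rank at most $i+\epsilon i=1100$. Thus $\hat I$ lies among the first 1100 entries of the list, and all its positive values exceed 9000.

The subsummaries are built only by merging and combining, so they are still $\epsilon u$-approximate. Hence $\hat y$ has true rank at most 1100, and $\hat y\le1085$. At most 15 points of $\hat I$ lie at or below $\hat y$, so $K\le18$ by Lemma 2(b). Consequently

$$\big|\tilde\lambda_L(i/n)-\hat\lambda_L(i/n)\big|\ge0.982>0.89=\epsilon(8+9\epsilon).$$
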